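# UNSELECTED RECORDS MAKE EXACT POSITIVE AND UNLABELED GENERATION SUBLINEAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selection records remove the bias of labeled positives, and identification needs only the records of selected objects. We ask what the unselected records are worth. Consider $k$ equally likely types, each selected with an unknown probability of at least $a$. With selected objects alone, generating one exact positive costs $\Theta(k)$ observations. With the unselected records, it costs $k\exp\{-\Theta(\sqrt{\log k})\}$, too few observations to learn the positive distribution. For $a\ge 1/2$, we show that the optimal cost is

$$k\exp\Big\{-2\sqrt{\log k\,\log\tfrac{1}{1-a}}\Big\}$$

up to powers of $\log k$. For smaller $a$, we determine the constant in the exponent within a factor $\sqrt2$. Allowing a fixed error makes the saving polynomial, even when $k^\gamma$ independent positives are required for any $\gamma<1$. The lower bounds hold for all adaptive samplers.

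## 1 INTRODUCTION

Positive and unlabeled (PU) generation aims to produce objects from the distribution $P_+$ of all positives. The available positives are those that were verified and labeled. If an object with attributes $x$ is selected for verification with probability $v(x)$, they follow $P_l\propto vP_+$ instead.

Anonymous (2026) corrects this bias with selection records, which list objects from the population $P$ and state whether each was selected. The selected objects follow $P_A\propto vP$, so $P_+\propto (P_l/P_A)P$. The resulting selected reference (SR) estimator discards every unselected record, and Corollary B.8 of that paper shows that identification survives this step.

We ask whether the discarded records change the number of observations needed to generate a positive. A sampler does not have to estimate $P_+$. Its output only has to follow $P_+$. For this task, the unselected records are useful because

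$$P_+(x)\ \propto\ \frac{P_l(x)}{v(x)}\ =\ \sum_{m\ge1}P_l(x)\{1-v(x)\}^{m-1}. \tag{1}$$

The $m$th term describes a type seen once as a labeled positive and $m-1$ times as an unselected object. Among $k$ types, a prescribed type takes about $k$ observations to reappear, but *some* type appears $m$ times after about $k^{1-1/m}$. If $1-v\le e^{-\lambda}$, the $m$th term is needed with probability of order at most $e^{-\lambda m}$. This suggests an expected cost of

$$\max_m\ e^{-\lambda m}\,k^{1-1/m}\ \approx\ k\,e^{-2\sqrt{\lambda\log k}}.$$

**Contributions.** Theorem 3 attains this cost with an exact sampler and bounds the cost of every other exact sampler from below. The bounds match up to logarithmic factors when $v\ge1/2$, and up to a factor $\sqrt2$ in the exponent otherwise. Theorem 2 shows that the saving disappears when the attributes of unselected objects are erased. Theorem 4 gives the cost of many approximate positives. Propositions 5 and 6 show that the saving requires a known population and is unavailable to methods that first fit a distribution.

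## 2 SETTING AND SAMPLE COST

### 2.1 Types, labels and records

An object has a type $X\in\{1,\dots,k\}$, a class $Y\in\{0,1\}$ and a selection indicator $A\in\{0,1\}$. Except in Section 4.2, the population distribution $P$ is uniform, so unlabeled samples are free. Put $\eta(x)=\Pr(Y=1\mid X=x)$ and $v(x)=\Pr(A=1\mid X=x)$. Both functions are unknown.

**Assumption 1 (Shared selection with a floor).** Labels and records come from one selection process, $A\perp\!\!\!\perp Y\mid X$, and selected positives are reported at a constant rate. For known constants $a,\alpha_0\in(0,1)$, we have $v\ge a$ and $\Pr(Y=1)\ge\alpha_0$.

This is the model of Anonymous (2026), with $a=v_{\min}$ and a lower bound on the class prior. It gives $P_+\propto\eta P$ and $P_l\propto v\eta P$.

Observations arrive in two independent streams. The stream $L$ contains independent draws from $P_l$, and $V$ contains independent records $(X,A)$. Let $V^\circ$ be $V$ with $X$ erased whenever $A=0$. It retains the selected sample used by SR and also shows how often selection occurs.

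### 2.2 Samplers

A *sampler* is a randomized procedure that reads the streams adaptively, stops and returns a type. Its output distribution $Q$ averages over both the observations and its own randomness. It is *exact* if $Q=P_+$ under every model satisfying Assumption 1. Its *cost* is the expected number of observations read, maximized over these models.

Let $n(N,\varepsilon)$ be the infimum of the cost of returning, from $L$ and $V$, $N$ independent draws from a distribution within total variation distance (TV) $\varepsilon$ of $P_+$. Thus $n(1,0)$ is the cost of one exact positive. Constants $c,C>0$ depend only on $a$ and $\alpha_0$. We write

$$\lambda=\log\frac1{1-a},\qquad \lambda_+=\max\{\lambda,\ \log(1+2a)\}.$$

Then $\lambda\le\lambda_+\le2\lambda$, and $\lambda_+=\lambda$ when $a\ge1/2$.

## 3 EXACT GENERATION

### 3.1 Selected objects alone

Returning the first labeled positive makes no correction. Its error is at most $(1-\sqrt a)/(1+\sqrt a)$, because an event of $P_+$ probability $p$ has $P_l$ probability at least $ap/(ap+1-p)$.

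**Theorem 2 (Cost without unselected attributes).** *Samplers that read $L$ and $V^\circ$ at cost $o(k)$ satisfy*

$$\liminf_{k\to\infty}\ \sup_{\eta,v}\ \mathrm{TV}(Q,P_+)\ \ge\ \frac{1-\max\{\alpha_0,\sqrt a\}}{1+\sqrt a}.$$

*The optimal cost of exact generation from $L$ and $V^\circ$ is $\Theta(k)$.*

When $\alpha_0\le\sqrt a$, a sublinear selected sample therefore gives no asymptotic improvement on the worst case error of making no correction. Appendix D.1 gives the proof.

### 3.2 Full records

**Theorem 3 (Cost of an exact positive).** *For all sufficiently large $k$,*

$$c\,(\log k)^{-3}\,k\,e^{-2\sqrt{\lambda_+\log k}}\ \le\ n(1,0)\ \le\ C\,(\log k)^{4}\,k\,e^{-2\sqrt{\lambda\log k}}. \tag{2}$$

*In particular, for $a\ge1/2$ the two bounds agree up to a power of $\log k$.*

The factor saved exceeds every power of $\log k$ and is smaller than every power of $k$.

**The sampler.** An *$m$-match* is a draw $X\sim P_l$ together with $m-1$ conditionally independent Bernoulli$(v(X))$ indicators. We produce exact matches by letting the records determine which types are examined, then thinning these types with the labels. The sampler chooses a term of (1) at random and simulates it from matches whose indicators are all zero. Appendix B proves the upper bound.

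**The lower bound.** Sort the runs of any exact sampler by how often the returned type was observed. This expresses $1/v$ as a sum of polynomials with nonnegative coefficients in $v$ and $1-v$, of which (1) is one example. We substitute a Gaussian curve for $v$ and take a Fourier transform at frequency $2\sqrt t$. A polynomial that uses $m$ observations contributes at most $e^{-t/m}$ times its size. At $t=\log k$, this factor is $k^{-1/m}$, which is also the waiting time for $m$ repetitions divided by $k$. The Fourier transform of $1/v$ therefore bounds the cost from below (Appendix C).

## 4 SCOPE OF THE SAVING

### 4.1 RQ1: Can the records supply a whole training set?

At a fixed error, finitely many terms of (1) suffice, and the outputs can share observations.

**Theorem 4 (Cost of many approximate positives).** *For $0<\varepsilon<1$, $m=\lceil\log(1/\varepsilon)/\lambda\rceil$ and $1\le N\le ck$,*

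$$n(N,\varepsilon)\le Cm^2(\log k)^2\,k\,(N/k)^{1/m}. \tag{3}$$

*Conversely, fix $\gamma\in[0,1)$ and $0<\varepsilon\le\varepsilon_0(a,\alpha_0)$. For $N=\lceil k^\gamma\rceil$ and all sufficiently large $k$,*

$$n(N,\varepsilon)\ge k\,(N/k)^{9\lambda/\log(1/\varepsilon)}. \tag{4}$$

The cost is thus $k(N/k)^{\Theta(\lambda/\log(1/\varepsilon))}$, with absolute constants in the exponent. Appendices B.3 and C.3 give the proofs.

### 4.2 RQ2: Must the population be uniform, or known?

**Proposition 5 (Other populations).**

*(i) For any known $P$ on $k$ types and $\varepsilon\le1/2$, bound (3) holds with error $2\varepsilon$ and a constant that also depends on $\varepsilon$.*

*(ii) Suppose $P$ is unknown and $\alpha_0\le\sqrt a/(1+\sqrt a)$. Samplers that read $L$ and $V$ at cost $o(k)$ have worst case error at least $(1-\sqrt a)/(1+\sqrt a)-o(1)$.*

Sublinear correction therefore needs both the population distribution and the unselected attributes. When positives may be rare, neither alone improves the worst case error. Together they reduce it below any fixed level (Appendices B.3 and D.2).

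### 4.3 RQ3: Can fitted weights achieve the same saving?

**Proposition 6 (Fitted distributions).** *Any distribution $\widehat Q$ fitted from $L$ and $V$ at cost $o(k)$ satisfies $\sup_{\eta,v}\mathbb E\,\mathrm{TV}(\widehat Q,P_+)\ge1-\alpha_0-o(1)$.*

This covers SR and inverse probability weighting with any fitting method (Appendix D.3). The samplers above operate at sample sizes where no fitted distribution is accurate.

## 5 RELATED WORK

**Selection records.** Kato et al. (2023) use exposure records in PU classification. Anonymous (2026) uses them for generation and bounds the error of a fitted distribution by the error of a density ratio. Zeng et al. (2024) study the related problem of estimating a treatment effect with $k$ covariate categories. With an unknown covariate distribution, they show that consistency requires at least order $k/\log k$ observations. These results concern classification and estimation, whereas we count the observations needed for a draw.

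**Sampling without learning.** Canonne et al. (2018) introduce sampling correctors and ask for further cases in which correction is cheaper than learning. Theorems 3 and 4 give such a case when side information is available. Bernoulli factories transform an unknown coin exactly (Keane & O'Brien, 1994; Nacu & Peres, 2005; Huber, 2016), and extensions handle several coins or a die (Dughmi et al., 2017; Morina et al., 2022). Applying a factory directly to a labeled positive costs order $k$, since each toss waits for a record of that type.

**Collisions.** The closest work is Yan et al. (2026). They sample exactly from a fixed integer power $p^m$ of an unknown distribution, at the optimal cost $\Theta(k^{1-1/m})$ on $k$ equally likely outcomes. Their target requires a single collision order. Division by $v$ requires collisions of unbounded order, and the cost depends on how a sampler distributes its runs among them.

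**Techniques.** The representation of a sampler by nonnegative polynomials is standard for Bernoulli factories (Nacu & Peres, 2005, Proposition 3) and also underlies the lower bound of Yan et al. (2026). Complex analysis has been used for related extremal problems in estimation (Moitra & Saks, 2013; Polyanskiy & Wu, 2019). The acceptance rule behind (3) uses a classical negative moment of the binomial distribution (Chao & Strawderman, 1972).

## 6 CONCLUSION

Unselected records are redundant for identifying the positive distribution, but they change the cost of generating from it. On a known uniform population, they lower the cost of an exact positive from $\Theta(k)$ to $k\exp\{-\Theta(\sqrt{\log k})\}$. When every type is selected at least half the time, the geometric series (1) is optimal up to logarithmic factors.

**Limitations.** We do not determine the constant in the exponent of (2) for $a<1/2$, or the constant in Theorem 4. Exact generation is proved for a uniform population only. The samplers rely on repeated types and return types that occur among the labels. The results are asymptotic, and the logarithmic overhead can outweigh the saving at moderate $k$.

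## A NOTATION AND TOOLS

Put $B=1/(a\alpha_0)$, so that $P_l(x)\le B/k$. A *$p$-coin* is a Bernoulli$(p)$ variable. We use two published results.

**Linear factory** (Huber, 2016, Theorem 1). Given $D>1$, $0<\delta<1$ and the promise $Dp\le1-\delta$, a $Dp$-coin can be simulated from at most $9.5D/\delta$ independent $p$-coins in expectation. For $D\le1$, one coin suffices.

**Fast factories** (Nacu & Peres, 2005, Theorems 1 and 2, Proposition 21). An $f(p)$-coin can be simulated from a number of $p$-coins with exponential tails, uniformly in $p$, in each of two cases: $f(p)=2p$ on $[0,1/4]$, or $f:I\to(0,1)$ real analytic on a closed interval $I\subset(0,1)$.

Expected costs of repeated independent steps are computed by Wald's identity. We also use that a binomial or Poisson variable is at least the integer part of its mean with probability at least $1/2$.

For a function on $[a,1]$, let $\|f\|$ be its supremum norm and $\langle f\rangle$ its uniform average. A polynomial of degree at most $d$ satisfies

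$$\|f\|\le(d+1)^2\langle|f|\rangle, \tag{A.1}$$

because the Legendre reproducing kernel is bounded by $\sum_{j\le d}(2j+1)$. Let $\mathcal B_d$ be the set of polynomials $\sum_{j=0}^dc_jv^j(1-v)^{d-j}$ with all $c_j\ge0$. Multiplication by $v+(1-v)$ shows that $\mathcal B_d\subset\mathcal B_{d+1}$.

**Verified records.** For lower bounds, we give the sampler independent copies of $(X,A,AY)$. One such record simulates an item of $V$. Waiting for $AY=1$ simulates an item of $L$ with at most $B$ records in expectation. A sampler of cost $n$ thus uses at most $Bn$ verified records in expectation.

## B CONSTRUCTION OF THE SAMPLERS

### B.1 Matches

**Lemma B.1 (Repeated records).** *For $m\ge1$ and $1\le K\le k/8$, the stream $V$ yields $K$ independent tuples $(X,A_1,\dots,A_m)$, with $X\sim P$ and conditionally independent $v(X)$-coins $A_i$, at cost at most $Cm(\log k)^2k(K/k)^{1/m}$.*

*Proof.* First fix a set of at least $k/2$ available types and integers $d\ge1$ and $1\le s\le k/8$. We obtain $s$ distinct available types, uniformly at random and with $d$ indicators each.

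Put $y=(4s/k)^{1/d}$ and read a Poisson$(2dyk)$ number of records. The type counts are independent Poisson$(2dy)$ variables. If $y\le1/2$, each count reaches $d$ with probability at least $(1-e^{-2y})^d\ge y^d=4s/k$. If $y>1/2$, it does so with probability at least $1/2\ge4s/k$. The number of available types reaching $d$ is therefore binomial with mean at least $2s$.

Repeat with new records until this number is at least $s$. Choose $s$ qualifying types uniformly, in random order, and keep the first $d$ indicators of each. The choice is symmetric in the available types and ignores the indicators, so the result has the required distribution. The expected cost is at most $4dyk\le16dk(s/k)^{1/d}$.

Now simulate $K$ uniform types and retain only the partition of $\{1,\dots,K\}$ given by their equalities. Conditional on this partition, the values of its blocks are uniformly random distinct types. Let $s_j$ be the number of blocks of size $j$. For each $j$ with $s_j>0$, apply the preceding step to the unused types with $s=s_j$ and $d=jm$. Divide each type's indicators among the members of its block. This gives the required tuples.

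Since $\mathbb Es_j\le k(K/k)^j$, Jensen's and Markov's inequalities give

$$\mathbb E(s_j/k)^{1/(jm)}\le\min\{(K/k)^{1/m},\ k8^{-j}\}.$$

Multiply by $16jmk$ and sum, using the first bound for $j\le2\log k$ and the second for larger $j$. ∎

**Lemma B.2 (Independent matches).** *For $m\ge1$ and $1\le K\le k/(64B)^2$, the streams $L$ and $V$ yield $K$ independent $m$-matches at cost at most $Cm(\log k)^2k(K/k)^{1/m}$.*

*Proof.* For $m=1$, read $K$ labels. For $m\ge2$, put

$$\tau=\frac{(K/k)^{1/m}}{4B},\qquad K'=\lceil K/\tau\rceil\le8Bk(K/k)^{(m-1)/m}\le k/8.$$

Lemma B.1 gives $K'$ tuples with $m-1$ indicators each, within the stated cost. Keep each tuple independently with probability $\tau kP_l(X)\le1/4$. The retained tuples are independent $m$-matches, and their number is Binomial$(K',\tau)$. Return the first $K$, or restart if there are fewer. At most two attempts are needed in expectation.

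It remains to implement the decisions. One round reads a Poisson$(\tau k)$ number of labels. Whether $x$ appears is a coin of probability $y_x=1-e^{-\tau kP_l(x)}\le1/4$, independently across types and rounds. We have

$$\tau kP_l(x)=-\log(1-y_x)=\sum_{j\ge1}\frac{(2y_x)^j}{j2^j},\qquad\sum_{j\ge1}\frac1{j2^j}=\log2<1.$$

Choose $j$ with probability $1/(j2^j)$, rejecting with the remaining probability. Keep the tuple if $j$ independent $2y_x$-coins all succeed. With the fast factory, the number of $y_x$-coins used by a decision has uniform exponential tails.

Each decision takes the next unused coins of its type, so the decisions are independent given the tuples. The number of rounds is at most the largest multiplicity of a type times the largest number of coins used by a decision. Given the tuples, the second factor has mean $O(\log k)$. The first also has mean $O(\log k)$, since it reaches $j$ with probability at most $k/j!$. The labels therefore cost $O(\tau k\log^2k)$. ∎

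### B.2 The upper bound in Theorem 3

Put $b=1-a=e^{-\lambda}$. One attempt chooses a level $m\ge1$ with probability $ab^{m-1}$. At that level, it returns each $x$ with probability

$$\tfrac12P_l(x)\Big(\frac{1-v(x)}b\Big)^{m-1} \tag{B.1}$$

and otherwise fails. By (1), the attempt returns $x$ with probability $aP_l(x)/\{2v(x)\}$. Repeating until success gives exactly $P_+$, after at most $2/a$ attempts in expectation. We implement (B.1) in two ways, according to the size of $D=b^{-(m-1)}$.

**Levels with $D\le\sqrt k$.** Call an $m$-match successful if all its indicators are zero. This has probability $\sigma\le1/D$. Use the linear factory, with $\delta=1/2$, to toss a $(D\sigma/2)$-coin. If it succeeds, draw new matches until one is successful and return its type. This realizes (B.1).

The factory uses at most $9.5D$ matches in expectation, and the search uses at most $D/2$. Supply the matches in independent batches of size $K=\lceil D\rceil$, so that at most 11 batches are needed in expectation. Since $K^{1/m}\le2/b$, Lemma B.2 bounds the cost of the level by $Cm(\log k)^2k^{1-1/m}$.

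**Levels with $D>\sqrt k$.** Read one label $X$. Waiting for a record of this type gives a $(1-v(X))$-coin at expected cost $k$. From $O(m)$ such coins in expectation, the linear factory gives a coin of probability

$$\Big(1-\frac1{2m}\Big)\frac{1-v(X)}b.$$

If $m-1$ of these all succeed, return $X$ with probability $\frac12(1-\frac1{2m})^{-(m-1)}\le1$. This realizes (B.1) at cost $O(m^2k)$.

After averaging over $m$, the second group contributes $O(\sqrt k\log^2k)$. The first group has $m=O(\log k)$ and contributes at most

$$Ck(\log k)^2\sum_{m\le C\log k}m\,e^{-\lambda m-(\log k)/m}\le Ck(\log k)^4e^{-2\sqrt{\lambda\log k}}.\qquad∎$$

### B.3 Approximate generation

*Proof of (3).* Accept an $m$-match with probability $1/(J+1)$, where $J$ is the sum of its indicators. Given $X=x$, the acceptance probability is

$$\frac{1-(1-v(x))^m}{m\,v(x)}\ge\frac1m.$$

The accepted types are independent with distribution $Q\propto\{1-(1-v)^m\}P_+$. The normalizer is at most one, so $Q\ge(1-e^{-\lambda m})P_+$ and $\mathrm{TV}(Q,P_+)\le\varepsilon$. At most $m+1$ batches of $N$ matches are needed in expectation. Apply Lemma B.2. ∎

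*Proof of Proposition 5(i).* Put $h=\alpha_0\varepsilon/k$. Split type $x$ into $\lfloor P(x)/h\rfloor$ cells of mass $h$ and a remainder. Assign each observation independently to a part of its type, in proportion to mass, and discard the remainders. Their total population mass is at most $\alpha_0\varepsilon$.

The retained streams follow a uniform model on between $1/(2h)$ and $1/h$ cells, with floor $a$ and class prior at least $\alpha_0/2$. Each stream retains an observation with probability at least $a\alpha_0/2$. The new target is $P_+$ conditioned on an event of probability at least $1-\varepsilon$. Apply (3) and map the cells back to types. ∎

## C LOWER BOUNDS WITH FULL RECORDS

### C.1 A Gaussian substitution

Put $\beta=\min\{1-a,1/2\}$, so that $e^{\lambda_+}=(a+\beta)/\beta$. The entire function

$$\varphi(\zeta)=a+\beta\,(1-e^{-\zeta^2})$$

maps the real line into $[a,1]$.

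**Lemma C.1 (Growth off the real line).** *For $g\in\mathcal B_d$ and real $u,y$,*

$$|g(\varphi(u+iy))|\le e^{dy^2}\|g\|.$$

*Proof.* The case $y=0$ is immediate. For $y\ne0$, write

$$r=e^{-u^2},\quad s=e^{-y^2},\quad\theta=2uy,\quad z=e^{-(u+iy)^2}=(r/s)e^{-i\theta}.$$

The ellipse $E=\{w\in\mathbb C:|w|+|1-w|\le1/s\}$ is convex and contains $1$. We show that it contains $1-z/2$ and $(1-z)/2$.

The first inclusion says $r+|2s-re^{-i\theta}|\le2$, which is equivalent to $r(1-s\cos\theta)\le1-s^2$. Since $y^2\le\sinh(y^2)$, we have $2sy^2\le1-s^2$. Hence

$$1-s\cos\theta\le1-s+2su^2y^2\le(1-s^2)(1+u^2)\le(1-s^2)/r.$$

The second inclusion says that $z$ lies in the ellipse with foci $\pm1$ and semiaxes $1/s$ and $\sqrt{1-s^2}/s$. This is equivalent to

$$r^2\Big(1+\frac{s^2\sin^2\theta}{1-s^2}\Big)\le1.$$

The fraction is at most $4u^2y^2/(e^{2y^2}-1)\le2u^2$, and $r^2(1+2u^2)\le1$.

Let $w=\varphi(u+iy)$. If $a\ge1/2$, then $w=1-\beta z$ is a convex combination of $1$ and $1-z/2$. If $a<1/2$, then $w=a+(1-z)/2$ is a convex combination of $(1-z)/2$ and $1-z/2$. In both cases $w\in E$. Moreover,

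$$|1-w|\le1-a-\beta+\beta/s\le(1-a)/s.$$

Thus $p=1-s|1-w|$ lies in $[a,1]$, with $|w|\le p/s$ and $|1-w|=(1-p)/s$. Nonnegativity of the coefficients of $g$ gives $|g(w)|\le s^{-d}g(p)$. ∎

For $\xi\sim\mathcal N(0,1/2)$ and $t\ge1$, define

$$\Lambda_t(g)=\mathbb E\big[g(\varphi(\xi))\,e^{2i\sqrt t\,\xi}\big]=\frac1{\sqrt\pi}\int_{\mathbb R}g(\varphi(u))\,e^{-u^2+2i\sqrt t\,u}\,du.$$

**Lemma C.2 (Fourier bounds).** *For every $g\in\mathcal B_{m-1}$,*

$$|\Lambda_t(g)|\le e^{-t/m}\|g\|. \tag{C.1}$$

*For the function $1/v$,*

$$\Lambda_t(1/v)=\frac1\beta\sum_{m\ge1}\frac{e^{-\lambda_+m-t/m}}{\sqrt m}\ \ge\ c\,t^{-1/4}e^{-2\sqrt{\lambda_+t}}. \tag{C.2}$$

*Proof.* For a polynomial $g$, the integrand is entire and has Gaussian decay in every horizontal strip. Move the contour to height $y=\sqrt t/m$. Lemma C.1 bounds $|\Lambda_t(g)|$ by $\|g\|e^{my^2-2\sqrt t\,y}$, which is (C.1).

For real $u$,

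$$\frac{e^{-u^2}}{\varphi(u)}=\frac1\beta\sum_{m\ge1}e^{-\lambda_+m}e^{-mu^2}.$$

Integrating term by term gives the identity in (C.2). The term $m=\lceil\sqrt{t/\lambda_+}\rceil$ gives the inequality. ∎

### C.2 The lower bound in Theorem 3

Run an exact sampler of cost $n$ on verified records. Let $T$ be the number of records it reads, $Z$ its output, and $M$ the number of these records that have type $Z$.

Fix a set $\mathcal X_+$ of $\lceil\alpha_0k\rceil+1$ types and let $\eta$ be its indicator. Draw the values $v(x)$ independently from $\mu$, the equal mixture of the uniform distribution on $[a,1]$ and the distribution of $\varphi(\xi)$. Every realization satisfies Assumption 1, so $\mathbb ET\le Bn$.

**The sampler defines a series for $1/v$.** Fix $x\in\mathcal X_+$ and condition on $v(x)=v$. Consider a finite transcript with $m$ records of type $x$, of which $j$ are selected. The probability of reading exactly this transcript and returning $x$ is $v^j(1-v)^{m-j}$ times a nonnegative factor that does not depend on $v$.

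If $j=0$, this probability is unchanged when $x$ is removed from $\mathcal X_+$. The resulting models still satisfy Assumption 1 and have $P_+(x)=0$, so exactness forces the probability to vanish. Hence $M\ge1$ almost surely, and

$$\sum_{x\in\mathcal X_+}\Pr(Z=x,\ M=m\mid v(x)=v)=v\,g_m(v)\qquad\text{for some }g_m\in\mathcal B_{m-1}.$$

Each $x\in\mathcal X_+$ is returned with probability $1/|\mathcal X_+|$, whatever the selection probabilities. Therefore

$$\sum_{m\ge1}g_m(v)=\frac1v\quad\text{on }[a,1],\qquad\Pr(M=m)=\int v\,g_m(v)\,d\mu(v).$$

**The returned type must sometimes be observed often.** By the choice of $\mu$, both $\langle g_m\rangle$ and $\mathbb Eg_m(\varphi(\xi))$ are at most $(2/a)\Pr(M=m)$. For $m\le t$, (C.1) and (A.1) give

$$|\Lambda_t(g_m)|\le\frac2a\,t^2e^{-t/m}\Pr(M=m).$$

For $m>t$, the definition of $\Lambda_t$ gives

$$|\Lambda_t(g_m)|\le\mathbb Eg_m(\varphi(\xi))\le\frac{2e}a\,e^{-t/m}\Pr(M=m).$$

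Dominated convergence yields $\Lambda_t(1/v)=\sum_m\Lambda_t(g_m)$. With (C.2),

$$\mathbb E\,e^{-t/M}\ge c\,t^{-9/4}e^{-2\sqrt{\lambda_+t}}. \tag{C.3}$$

**Repeated observations take time.** The probability that some type appears at least $m$ times among the first $\lfloor ke^{-t/m}\rfloor$ records is at most $ke^{-t}/m!$. Summing over $m\ge1$ shows that $T>ke^{-t/M}$ outside an event of probability at most $2ke^{-t}$. Thus

$$Bn\ge\mathbb ET\ge k\big(\mathbb E\,e^{-t/M}-2ke^{-t}\big).$$

Take $t=\log k+3\sqrt{\lambda_+\log k}$. Then $\sqrt t=\sqrt{\log k}+O(1)$, and $2ke^{-t}=2e^{-3\sqrt{\lambda_+\log k}}$ is negligible compared with (C.3). The lower bound in (2) follows. ∎

### C.3 The lower bound in Theorem 4

**Lemma C.3 (Error of one polynomial).** *For all sufficiently large $m$ and every $g\in\mathcal B_{m-1}$, we have $\langle|vg-1|\rangle\ge e^{-8.6\lambda m}$.*

*Proof.* Put $\delta=\|vg-1\|$. If $\delta\le1$, then $\|g\|\le2/a$ and $\|g-1/v\|\le\delta/a$. By (C.1),

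$$a\,\Lambda_t(1/v)\le2e^{-t/m}+\delta.$$

Take $t=4.41\lambda_+m^2$. By (C.2), the left side is at least $cm^{-1/2}e^{-4.2\lambda_+m}$, whereas $e^{-t/m}=e^{-4.41\lambda_+m}$. Hence $\delta\ge(m+1)^2e^{-4.3\lambda_+m}$ for large $m$. This also holds if $\delta>1$. Apply (A.1) and $\lambda_+\le2\lambda$. ∎

*Proof of (4).* Let a sampler of cost $n$ return $N$ independent draws with error at most $\varepsilon$. Put

$$m=\Big\lceil\frac{\log(1/\varepsilon)}{9\lambda}\Big\rceil+1,\qquad T=\lfloor k(N/k)^{1/m}\rfloor.$$

Run it on verified records. Let $H$ be the set of types appearing more than $m$ times among the first $T$ records. Then $\mathbb E|H|\le k(T/k)^{m+1}=o(N)$.

Couple the outputs $Z_i$ with independent $Z_i'\sim P_+$ so that $\Pr(Z_i\ne Z_i')\le\varepsilon$. The number of $Z_i'$ in $H$ is at most $|H|$ plus the number of equal pairs among the $Z_i'$. Its mean is therefore at most $\mathbb E|H|+N^2/(\alpha_0k)=o(N)$.

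Modify the sampler to return one of its outputs uniformly at random. It returns nothing if that output lies in $H$ or if the run needs more than $T$ records. Its probabilities $R(x)$ of returning each type satisfy, uniformly under Assumption 1,

$$\sum_x|R(x)-P_+(x)|\le3\varepsilon+Bn/T+o(1).$$

Now draw all $\eta(x)\sim\mathrm{Bernoulli}(q)$, with $q=(1+\alpha_0)/2$, and all $v(x)$ uniformly from $[a,1]$, independently. Set $P_+=0$ if there are no positives. Assumption 1 holds with probability $1-o(1)$, so some type $x$ satisfies

$$k\,\mathbb E|R(x)-P_+(x)|\le\Delta,\qquad\Delta=3\varepsilon+Bn/T+o(1).$$

The modified sampler returns $x$ only on transcripts with at most $m$ records of that type. Summing over these transcripts gives

$$\mathbb E[R(x)\mid\eta(x)=y,\ v(x)=v]=h(v)+v\,g_y(v),\qquad g_y\in\mathcal B_{m-1}.$$

Here $h\ge0$ collects the transcripts in which $x$ is never selected, so it is the same for $y=0$ and $y=1$.

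Let $p=\mathbb E[P_+(x)\mid\eta(x)=1]\ge1/k$. Since $P_+$ does not depend on $v$, Jensen's inequality gives

$$(1-q)\langle h\rangle+q\,\langle|h+vg_1-p|\rangle\le\Delta/k.$$

Consequently $\langle|vg_1/p-1|\rangle\le\Delta/(1-q)$, and Lemma C.3 gives $\Delta\ge c\,\varepsilon^{8.6/9}$. For small $\varepsilon$ and large $k$, this forces $Bn/T\ge\varepsilon$. Since $1/m<9\lambda/\log(1/\varepsilon)$ and $N/k\to0$, (4) follows. ∎

## D LINEAR LOWER BOUNDS

The three proofs share a construction. Draw the parameters of different types independently, with $\eta(x)\sim\mathrm{Bernoulli}(q)$ for a fixed $q\in(\alpha_0,1)$. Assumption 1 holds with probability $1-o(1)$.

Supply a Poisson number of verified records with mean of order $k$. By Markov's inequality, a procedure of cost $o(k)$ exhausts them with probability $o(1)$, and we let it return nothing in that case. Poisson sampling makes the data at different types independent, so the posterior is a product over types. If each type has posterior probability at most $u$ of belonging to a set $W$, the output belongs to $W$ with probability at most $u$.

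### D.1 Selected objects alone

*Proof of Theorem 2.* Put $p_a=1/(1+\sqrt a)$. Independently of $\eta$, let $v(x)=a$ with probability $p_a$ and $v(x)=1$ otherwise. The set $W=\{x:\eta(x)=1,\ v(x)=a\}$ satisfies $P_+(W)\to p_a$ in probability.

Fix $\tau>0$ and supply Poisson$(\tau k)$ verified records with unselected types erased. These simulate both $L$ and $V^\circ$. Up to a random ordering, they consist of selected counts $J_x\sim\mathrm{Poisson}(\tau v(x))$, the classes of types with $J_x\ge1$, and an independent Poisson count of unselected records with mean $\nu=\tau\sum_x(1-v(x))$.

Replace the last count by a Poisson$(\mathbb E\nu)$ variable independent of the model. The Hellinger bound $\mathrm{TV}(\mathrm{Poisson}(\nu),\mathrm{Poisson}(\nu'))\le|\sqrt\nu-\sqrt{\nu'}|$ shows that this changes the joint distribution of model and data by at most $\sqrt{\mathrm{Var}(\nu)/\mathbb E\nu}\le C\sqrt\tau$. The posterior is now a product.

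If $J_x=0$, the posterior probability of $x\in W$ is at most $e^\tau qp_a$. If $J_x=j\ge1$, it is at most

$$e^\tau\frac{p_aa^j}{p_aa^j+1-p_a}\le e^\tau\sqrt a\,p_a.$$

Comparing $Q(W)$ with $P_+(W)$ shows that the worst case error is at least

$$p_a\big(1-e^\tau\max\{q,\sqrt a\}\big)-C\sqrt\tau-o(1).$$

Let $\tau\downarrow0$ and $q\downarrow\alpha_0$. The argument applies along any subsequence of $k$, so exact generation costs $\Omega(k)$.

For the upper bound, read a label $X$. Comparing a selected object with $X$ gives a $P_A(X)$-coin from at most $1/a$ records in expectation. At cost $O(k)$, the linear factory gives a coin of probability $u=akP_A(X)/2\in[a^2/2,1/2]$. A fast factory turns $O(1)$ of these, in expectation, into a coin of probability $a^2/(4u)$. Accept $X$ if it succeeds and otherwise restart. The acceptance probability is proportional to $1/v(X)$ and at least $a^2/2$. ∎

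### D.2 An unknown population

*Proof of Proposition 5(ii).* Draw $\eta$ and $v$ as in Appendix D.1. For a large constant $D$, independently let $\omega(x)=D$ with probability $D^{-3/2}$ and $\omega(x)=1$ otherwise. Put $P\propto\omega$ and

$$W=\{x:\omega(x)=1,\ \eta(x)=1,\ v(x)=a\}.$$

Then $P_+(W)$ converges in probability to $p_a\{1-O(D^{-1/2})\}$. Supply Poisson$(\omega(x)/D)$ verified records of each type, in random order. There are three cases.

- If $x$ is never selected, its class remains unknown, and its posterior probability of belonging to $W$ is at most $q$.
- If $x$ has exactly one record, which is selected, the posterior probability of $v(x)=a$ is $\sqrt a\,p_a$.
- If $x$ has $j\ge2$ records, the posterior odds of $\omega(x)=1$ are at most $eD^{3/2-j}\le eD^{-1/2}$.

Letting $D\to\infty$ and $q\downarrow\alpha_0$ gives a limiting error of at least $p_a-\max\{\alpha_0,\sqrt a\,p_a\}=(1-\sqrt a)/(1+\sqrt a)$. ∎

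### D.3 Fitted distributions

*Proof of Proposition 6.* Take $v\equiv1$ and supply Poisson$(\tau k)$ verified records. Let $W$ be the set of positive types that do not appear. Then $P_+(W)\to e^{-\tau}$ in probability. Given the data, each type belongs to $W$ with probability at most $q$, so $\mathbb E\widehat Q(W)\le q+o(1)$. The expected error is at least $e^{-\tau}-q-o(1)$. Let $\tau\downarrow0$ and $q\downarrow\alpha_0$. ∎
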